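\documentclass[leqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Prob}{Prob}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title[Uniform subregularity of KKT mappings]{Uniform Metric Subregularity of KKT Mappings and Newton's Method for Randomly Perturbed Convex-Composite Problems}
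\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Convex-composite optimization, generalized equations, Newton's method, metric subregularity, smoothed analysis, quantitative differentiation}

\begin{abstract}
We study Newton's method for minimizing $h(c(x)+u)-\ip{v}{x}$, where $h$ is an arbitrary closed proper convex function, $c:\R^n\to\R^m$ has a locally Lipschitz second derivative, and $(v,u)$ is Gaussian. We assume no constraint qualification, strict complementarity or second-order sufficiency. On a fixed ball of primal-dual pairs, with probability at least $1-\delta$, every pair whose KKT residual is below an a priori threshold satisfies an error bound, and Newton's method with shortest steps converges quadratically from it to a KKT pair. The threshold and the constants do not depend on $h$. For convex problems they depend polynomially on all parameters. In general they depend polynomially on $n+m$ when the number of nonconvex directions of the Lagrangian and the remaining parameters are fixed. For nonconvex problems, we show that the dependence on that number must be at least exponential and the dependence on $1/\delta$ superpolynomial. As a consequence of the upper bounds, for every $h$ and almost every $(v,u)$, the KKT mapping is strongly metrically subregular at every KKT pair.
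\end{abstract}
\maketitle

\section{Introduction}

We consider Newton's method for the \emph{convex-composite} problem
\begin{equation}\tag{$\mathbf P_\xi$}\label{P}
\underset{x\in\R^n}{\text{minimize}}\quad f_\xi(x):=h(c(x)+u)-\ip{v}{x},
\end{equation}
where $h:\R^m\to\R\cup\{+\infty\}$ is closed, proper and convex, $c:\R^n\to\R^m$ is $\mathcal C^2$-smooth, and $\xi=(v,u)$ is the canonical perturbation. The class contains nonlinear and semidefinite programming, mini-max problems, and nonlinear regression with any convex loss. Given a primal-dual pair $(x^k,y^k)$, Newton's method computes a Karush--Kuhn--Tucker (KKT) pair of
\begin{equation}\tag{$\mathbf P_{\xi,k}$}\label{Pk}
\underset{x\in\R^n}{\text{minimize}}\quad h\big(c(x^k)+u+\nabla c(x^k)[x-x^k]\big)-\ip{v}{x}+\tfrac12[x-x^k]^\top H_k[x-x^k],
\end{equation}
where $H_k=\sum_iy^k_i\nabla^2c_i(x^k)$.

The convergence theory of this method has grown one class of outer functions at a time. Robinson \cite{Rob} and Bonnans \cite{Bon} treated nonlinear programming, Womersley \cite{Wom} finite piecewise linear $h$, and Cibulka, Dontchev and Kruger \cite{CDK} piecewise linear $h$ with infinite values. Burke and Engle \cite{BE} reached the piecewise linear-quadratic (PLQ) class. They characterized strong metric subregularity of the KKT mapping at strong local minimizers, and proved quadratic convergence under nondegeneracy, strict criticality and second-order sufficiency. They also raised the problem of going beyond PLQ functions. Since then, Sarabi \cite{Sar} has weakened the hypotheses in the PLQ case, Hang and Sarabi \cite{HS} have removed the constraint qualification for a stabilized method, and Mohammadi, Mordukhovich and Sarabi \cite{MMS} have treated parabolically regular constraint sets. These theorems assume a second-order calculus for $h$ and impose conditions at an unknown solution. The neighborhood of convergence depends on both.

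A second line of work asks whether such conditions are typical. Spingarn and Rockafellar \cite{SR} showed that they hold for almost every perturbation of a sufficiently smooth nonlinear program. Drusvyatskiy, Ioffe and Lewis \cite{DIL} proved the analogue for semi-algebraic composite problems. Without semi-algebraicity, strict complementarity is generic for lower-$\mathcal C^2$ functions \cite{DL}, and Mignot's theorem \cite{Mig} gives differentiability almost everywhere of the solution mapping of a convex problem. These statements are qualitative. The quantitative Sard theorem \cite{Yom} needs bounds on higher derivatives or on algebraic degree, and a general convex function has neither.

The goal of this paper is to prove that, after a random perturbation, \emph{a small residual alone guarantees quadratic convergence, with constants that are the same for all convex $h$}. Let $\xi$ be Gaussian with covariance $\sigma^2I$, fix $R>0$ and $0<\delta<1$, and put $N=n+m$. Suppose that, on the primal-dual ball of radius $5R$, the Hessian of the Lagrangian becomes positive semidefinite after adding $\rho$ times an orthogonal projection of rank $r$. Convex problems have $r=0$, and $r=n$ is always allowed. Put
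\begin{equation}\label{eq:kappa}
\Upsilon:=\frac{1+\rho R/\sigma}{\delta},\qquad
\kappa:=\begin{cases}
5C_0\,N^3R/(\sigma\delta),& r=0,\\[2pt]
\exp\big(C_r\Upsilon^{(r+1)(r+3)}\big)\,N^6R/\sigma,& r\ge1,
\end{cases}
\end{equation}
where $C_0$ is absolute and $C_r$ depends only on $r$. With probability at least $1-\delta$, the following hold simultaneously for all pairs $z^0=(x^0,y^0)$ of norm at most $R$.
\begin{enumerate}[label=(\roman*)]
\item If the KKT residual of $z^0$ is $\eta\le R/\kappa$, then a KKT pair lies within $\kappa\eta$ of $z^0$ (Theorem~\ref{thm:main}).
\item Suppose the KKT matrix is $\beta$-Lipschitz and $\eta\le\min\{1/(4\beta\kappa^2),R/(4\kappa)\}$. Then Newton's method with shortest steps is well defined from $z^0$, and $\|z^k-z^*\|\le 2R\cdot2^{-2^k}$ for a KKT pair $z^*$ (Theorem~\ref{thm:newton}).
\end{enumerate}
Thus every such pair is an approximate zero in the spirit of Smale \cite{Sma}. To our knowledge this is new even for PLQ functions, since the bounds involve neither the number of pieces, nor their geometry, nor their curvature. The model of randomness is that of smoothed analysis \cite{ST}. The closest uniform result we know is the tail bound of Amelunxen and B\"urgisser \cite{AB} for random linear conic feasibility problems, which holds independently of the cone.

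These results concern the perturbed problem and say nothing about a prescribed $\xi$. When $r\ge1$, the limit need not be a local minimizer, and we do not address the cost of solving \eqref{Pk}. The constant for $r\ge1$ is large, and we do not claim that it is optimal. We do prove that it cannot be polynomial in $r$, and that for $r=2$ it cannot be polynomial in $1/\delta$.

The proof splits the KKT system into a monotone inclusion and a Lipschitz equation in $r$ unknowns. For the inclusion we use Minty's parametrization and an area estimate of the kind studied by Alberti and Ambrosio \cite{AA}. Applying it on two-dimensional slices keeps the constants polynomial. For the equation we adapt the multiscale argument of David \cite{Dav} and Jones \cite{Jon}, using Dorronsoro's estimate \cite{Dor} for affine approximation. An interpolation inequality joins the two parts. The final passage, from an error bound and solvable subproblems to quadratic convergence, follows the pattern of Bonnans \cite{Bon} and Fischer \cite{Fis}.

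The paper is organized as follows. Section~\ref{sec:notation} fixes notation. Section~\ref{sec:kkt} introduces the KKT mapping and the stability property to be proved. Sections~\ref{sec:monotone} and~\ref{sec:lipschitz} treat monotone mappings and Lipschitz equations. Section~\ref{sec:subreg} combines them and ends with an application to quasi-Newton methods. Section~\ref{sec:newton} analyzes Newton's method, and Section~\ref{sec:lower} gives the lower bounds. Two technical lemmas are proved in the appendix.

\section{Notation}\label{sec:notation}

We follow \cite{RW,DR} unless stated otherwise.

\subsection{Preliminaries}
Norms are Euclidean, with the induced norm on matrices. The closed unit ball is $\B$, and $B(w,s):=w+s\B$. The distance to the empty set is $+\infty$. Lebesgue measure is written $|\cdot|$. For $r\ge1$, the symbol $C_r$ denotes a constant depending only on $r$, which may increase from one occurrence to the next. A statement holds with probability at least $p$ if it holds on a measurable set of probability at least $p$. A density on $\R$ is \emph{unimodal} if its superlevel sets are intervals.

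We use the fixed point theorems of Brouwer and Kakutani, and two facts from \cite{EG}. The first is Vitali's lemma: a family of nondegenerate balls of bounded radii has a countable disjoint subfamily whose fivefold enlargements cover its union. The second is the area formula. A Lipschitz map $V:\R^r\to\R^r$ is differentiable almost everywhere, and for measurable $W$,
\begin{equation}\label{eq:area}
|V(W)|\le\int_{\R^r}\#\big(W\cap V^{-1}(a)\big)\,da=\int_W|\det\nabla V(w)|\,dw .
\end{equation}
In particular, a nonexpansive (that is, $1$-Lipschitz) map does not increase measure.

\subsection{Variational Analysis}
A mapping $S:\R^N\rightrightarrows\R^N$ is \emph{monotone} if $\ip{z-z'}{\zeta-\zeta'}\ge0$ whenever $z\in S(\zeta)$ and $z'\in S(\zeta')$. The following facts are in \cite[Chapter 12]{RW}.
\begin{itemize}
\item A monotone $S$ is maximal if and only if $I+S$ is onto. In that case $S$ has closed graph and convex values, $S^{-1}$ is maximal monotone, and $(I+\lambda S)^{-1}$ is nonexpansive on $\R^N$ for every $\lambda>0$.
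\item Subdifferentials of closed proper convex functions are maximal monotone.
\item A sum of two maximal monotone mappings is maximal if the domain of one meets the interior of the domain of the other.
\item If $S$ is maximal monotone with $\dom S=\R^N$, then $p\mapsto A^\top S(Ap+\zeta)$ is maximal monotone for every matrix $A$ and vector $\zeta$.
\end{itemize}

A mapping $F$ is \emph{strongly metrically subregular} at $\bar z$ for $\xi\in F(\bar z)$, with constant $\kappa$, if $\norm{z-\bar z}\le\kappa\dist(\xi,F(z))$ for all $z$ near $\bar z$. It is \emph{strongly metrically regular} there if $F^{-1}$ has a Lipschitz single-valued localization around $\xi$ for $\bar z$.

\section{The Perturbed KKT Mapping}\label{sec:kkt}

Throughout, $h$ is closed, proper and convex with conjugate $h^\star$, and $c$ is $\mathcal C^2$-smooth. We write $N:=n+m\ge2$, $z=(x,y)$ and $(yc)(x):=\ip{y}{c(x)}$. The generalized equation is the one used in \cite{BE}.

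\begin{definition}[KKT pairs and residual]
Define
\[
g(z):=\begin{pmatrix}\nabla c(x)^\top y\\-c(x)\end{pmatrix},\qquad
G(z):=\{0\}^n\times\partial h^\star(y),\qquad\text{so that}\qquad
\nabla g(z)=\begin{pmatrix}\nabla^2(yc)(x)&\nabla c(x)^\top\\-\nabla c(x)&0\end{pmatrix}.
\]
The set of KKT pairs of \eqref{P} and the KKT residual are
\[
Z(\xi):=(g+G)^{-1}(\xi),\qquad \res(z):=\dist\big(\xi,\,g(z)+G(z)\big).
\]
\end{definition}

Thus $z\in Z(\xi)$ exactly when $\nabla c(x)^\top y=v$ and $y\in\partial h(c(x)+u)$. The KKT pairs of \eqref{Pk} are the solutions $z$ of
\begin{equation}\label{eq:newton}
\xi\in g(z^k)+\nabla g(z^k)(z-z^k)+G(z).
\end{equation}
We call them the \emph{Newton points} at $z^k$. They form a closed set. Newton's method \emph{with shortest steps} takes for $z^{k+1}$ any Newton point nearest to $z^k$, as in \cite{Rob}. If it reaches $Z(\xi)$, it stays there.

The next definition collects what we shall prove about $g+G$.

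\begin{definition}[Stable perturbations]\label{def:stable}
For $\kappa,R>0$, the vector $\xi$ is \emph{$(\kappa,R)$-stable} if the following hold.
\begin{enumerate}[label=(\alph*)]
\item (finiteness) The set $Z(\xi)\cap3R\B$ is finite, possibly empty.
\item (error bound) If $z\in2R\B$ and $\res(z)\le R/\kappa$, then $\dist(z,Z(\xi))\le\kappa\res(z)$.
\item (persistence) If $\bar z\in Z(\xi)\cap3R\B$, $0<\eta\le R/\kappa$, and $e:B(\bar z,\kappa\eta)\to\eta\B$ is continuous, then $\xi\in g(z)+e(z)+G(z)$ for some $z\in B(\bar z,\kappa\eta)$.
\end{enumerate}
\end{definition}

Stability is preserved when $\kappa$ is increased. Our only assumption names the parameters on which $\kappa$ will depend.

\begin{assumption}\label{assum}
The numbers $R,\rho>0$ and the orthogonal projection $P$ of rank $r\ge0$ on $\R^n$ satisfy
\[
\nabla^2(yc)(x)+\rho P\succeq0\quad\text{for all }(x,y)\in5R\B\text{ with }y\in\dom h^\star .
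\]
We extend $P$ to $\R^N$ by $P(x,y):=(Px,0)$.
\end{assumption}

\begin{remark}\label{rem:always}
For every $R$, Assumption~\ref{assum} holds with $r=n$ and a number $\rho$ depending only on $c$ and $R$. It holds with $r=0$ for \emph{convex problems}, by which we mean that $(yc)$ is convex for all $y\in\dom h^\star$.
\end{remark}

If $\dom G$ misses $4R\B$, then every $\xi$ is $(\kappa,R)$-stable for every $\kappa$. Otherwise, truncating and shifting $g+G$ produces a monotone mapping. Let $\mathcal N$ be the normal cone mapping of $5R\B$.

\begin{lemma}\label{lem:shift}
Let Assumption~\ref{assum} hold and suppose $\dom G$ meets $4R\B$. Then
\[
S:=(g+2\rho P+G+\mathcal N)^{-1}
\]
is maximal monotone, $\emptyset\ne S(\zeta)\subset5R\B$ for all $\zeta$, and
\begin{equation}\label{eq:strong}
\ip{z-z'}{\zeta-\zeta'}\ge\rho\norm{P(z-z')}^2\quad\text{whenever }z\in S(\zeta),\ z'\in S(\zeta').
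\end{equation}
\end{lemma}

\begin{proof}
The mapping $G+\mathcal N$ is maximal monotone, and its domain lies in the convex set $5R\B\cap(\R^n\times\dom h^\star)$. On this set the symmetric part of $\nabla g+\rho P$ is positive semidefinite, so $g+\rho P$ is monotone there. This proves \eqref{eq:strong}.

For $\zeta\in\R^N$ and $\theta\in\{0,1\}$, the continuous map
\[
z\mapsto(I+G+\mathcal N)^{-1}\big(\zeta+\theta z-g(z)-2\rho Pz\big)
\]
sends $5R\B$ into itself, so it has a fixed point. The case $\theta=1$ gives $S(\zeta)\ne\emptyset$. The case $\theta=0$ shows that $I+S^{-1}$ is onto, which gives maximality.
\end{proof}

\section{Calmness of Monotone Mappings}\label{sec:monotone}

In this section $S:\R^N\rightrightarrows\R^N$ is any maximal monotone mapping with $\emptyset\ne S(\zeta)\subset R\B$ for all $\zeta$. We bound the distribution of its calmness constant, measured over all distances at once.

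\begin{definition}[Global calmness constant]
Let $\Lambda_S(\zeta)\in[0,+\infty]$ be the infimum of all $t\ge0$ such that
\[
\norm{z'-z}\le t\norm{\zeta'-\zeta}\quad\text{for all }\zeta'\in\R^N,\ z\in S(\zeta),\ z'\in S(\zeta').
\]
\end{definition}

If $\Lambda_S(\zeta)$ is finite, then $S(\zeta)$ is a singleton. The set $\{\Lambda_S>t\}$ is a projection of a relatively open subset of a closed set, so it is a countable union of compact sets. The same applies to the events defined by slices below. We begin in the plane.

\begin{lemma}\label{lem:plane}
Let $N=2$, $t>0$, and let $I_1,I_2$ be intervals of finite lengths $l_1,l_2$. Then
\[
\big|\{\Lambda_S>t\}\cap(I_1\times I_2)\big|\le1400\pi\,(l_1+l_2)R/t .
\]
\end{lemma}

\begin{proof}
Put $\lambda:=4\pi/t$, $\tau:=\lambda R$ and $T:=(I+\lambda S)^{-1}$. The map $T$ is nonexpansive and onto, and it moves each point by at most $\tau$. Hence
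\[
\nu(W):=|T^{-1}(W)|-|W|
\]
is nonnegative and countably additive on the Borel subsets of any bounded set.

Suppose $\Lambda_S(\zeta)>t$. Choose $z\in S(\zeta)$ and $z'\in S(\zeta')$ with $s:=\norm{z-z'}/t>\norm{\zeta-\zeta'}$. The compact set $\Gamma:=T^{-1}([\zeta,\zeta'])$ is mapped continuously onto a segment with convex fibers, so it is connected. It contains $p:=\zeta+\lambda z$ and $p':=\zeta'+\lambda z'$. By monotonicity,
\[
\norm{p-p'}\ge\lambda\norm{z-z'}=4\pi s.
\]
Every line that crosses $[p,p']$ at a right angle meets $\Gamma$, and therefore meets $\Gamma+s\B$ in a set of length at least $2s$. So $|\Gamma+s\B|\ge8\pi s^2$. Since $T$ maps $\Gamma+s\B$ into $B(\zeta,2s)$, which has area $4\pi s^2$, we obtain
\[
\nu(B(\zeta,2s))\ge|B(\zeta,2s)|,\qquad 0<2s\le4R/t\le\tau .
\]

Let $Q$ be the closure of $I_1\times I_2$ enlarged by $\tau$ on each side. By Vitali's lemma, the measure to be estimated is at most $25\nu(Q)$. Moreover,
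\[
\nu(Q)\le(l_1+4\tau)(l_2+4\tau)-(l_1+2\tau)(l_2+2\tau)=2\tau(l_1+l_2)+12\tau^2 .
\]
If $\tau\le l_1+l_2$, this gives the claimed bound $350\tau(l_1+l_2)$. Otherwise the bound follows from $l_1l_2\le\tau(l_1+l_2)$.
\end{proof}

Monotonicity lets us pass from coordinate planes to the whole space at a polynomial cost.

\begin{theorem}\label{thm:monotone}
Let $N\ge2$, and let $\zeta$ have independent coordinates with unimodal densities bounded by $1/\sigma$. Then, with $C_0:=8400\pi$,
\[
\Prob\big(\Lambda_S(\zeta)>t\big)\le\frac{C_0N^3R}{\sigma t}\qquad\text{for all }t>0 .
\]
\end{theorem}

\begin{proof}
Put $t':=t/(6N)$. For $i<j$, freeze all coordinates of $\zeta$ except $\zeta_i,\zeta_j$, and keep only the components $i,j$ of $S$. This slice is a maximal monotone mapping of the plane with nonempty values in $R\B$. Let $W$ be the set where its calmness constant exceeds $t'$, and let $I_\alpha,I'_\alpha$ be the superlevel sets of the two densities. By Lemma~\ref{lem:plane},
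\[
\Prob\big((\zeta_i,\zeta_j)\in W\big)=\int_0^{1/\sigma}\!\!\int_0^{1/\sigma}|W\cap(I_\alpha\times I'_{\alpha'})|\,d\alpha\,d\alpha'\le\frac{2800\pi R}{\sigma t'} .
\]
There are fewer than $N^2/2$ pairs. So, outside an event of probability at most $C_0N^3R/(\sigma t)$, every slice through $\zeta$ has calmness constant at most $t'$ at $\zeta$. In that case $S(\zeta)$ is a singleton $\{z\}$, and for all coordinate vectors $e_i$,
\begin{equation}\label{eq:axes}
|z''_j-z_j|\le t'|s|\quad\text{for all }j,\ s\in\R,\ z''\in S(\zeta+se_i).
\end{equation}

Now let $d\ne0$ and $z'\in S(\zeta+d)$. Choose $e\in\{\pm e_1,\dots,\pm e_N\}$ with $\ip{z'-z}{e}\ge\norm{z'-z}/\sqrt N$. Put $s:=2\sqrt N\norm d$ and take $z''\in S(\zeta+se)$. By monotonicity and \eqref{eq:axes},
\[
\norm{z'-z}\norm d\le\ip{z'-z}{se-d}\le\ip{z''-z}{se-d}\le t's^2+\sqrt N\,t's\norm d=t\norm d^2 .
\]
Hence $\Lambda_S(\zeta)\le t$.
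\end{proof}

\section{Approximate Solutions of Lipschitz Equations}\label{sec:lipschitz}

Let $V:\R^r\to\R^r$ be nonexpansive, with $r\ge1$. There is no scale below which all such maps look affine. However, at most points the \emph{number} of scales at which $V$ fails to look affine is bounded independently of $V$, and this is enough to solve equations.

\begin{definition}[Flat balls]
A ball $B(w,s)$ is \emph{$\eps$-flat} if some affine map is within $\eps s$ of $V$ on it. It is \emph{$\eps$-degenerate} if this map can be chosen so that the least singular value of its linear part is at most $4\eps$. Let $F_\eps(w)$ be the number of integers $k\ge0$ for which $B(w,2^{-k})$ is not $\eps$-flat.
\end{definition}

The following is a form of Dorronsoro's estimate \cite{Dor}. A proof is included in the appendix.

\begin{lemma}\label{lem:carleson}
For $0<\eps\le1$, we have $\int_{2\B}F_\eps(w)\,dw\le C_r\eps^{-r-2}$.
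\end{lemma}

We use it to show that, for most right-hand sides, every approximate solution is the center of a nondegenerate flat ball of controlled radius.

\begin{theorem}\label{thm:lipschitz}
Let $\ell>0$, $0<\eps\le1$ and $J:=\lceil\eps^{-r-3}\rceil$. There is a set $\cE(V)\subset\R^r$ with $|\cE(V)|\le C_r\eps\ell^r$ and the following property. Suppose
\[
a\notin\cE(V),\qquad\hat w\in\ell\B,\qquad0<s\le2^{-J}\ell,\qquad\norm{V(\hat w)-a}\le\eps s .
\]
Then there are $s'\in[s,2^Js]$ and an invertible matrix $A$ such that
\begin{equation}\label{eq:flat}
\norm{A^{-1}}\le\frac1{4\eps},\qquad\norm{V(w)-a-A(w-\hat w)}\le3\eps s'\quad\text{for all }w\in B(\hat w,s').
\end{equation}
In particular, $V(w)=a$ has a solution in $B(\hat w,s')$. If $V_b(w)$ is jointly continuous in $w$ and a Euclidean parameter $b$, and nonexpansive in $w$, then $\{(a,b)\mid a\in\cE(V_b)\}$ is a Borel set.
\end{theorem}

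\begin{proof}
By scaling we may take $\ell=1$. Put $s_k:=2^{-k}$. Call a ball $B(w,s_k)$, with $w\in\B$ and $k\ge0$, \emph{bad} if
\begin{enumerate}[label=(\Roman*)]
\item it is $\eps$-degenerate, or
\item $k\ge J$ and none of the balls $B(w,s_i)$ with $k-J<i\le k$ is $\eps$-flat.
\end{enumerate}
Let $\cE(V)$ be the union of the sets $B(V(w),\eps s_k)$ over all bad balls $B(w,s_k)$. In the parametric case, the inequalities in (I) are closed conditions on $b$, $w$ and the affine map, and (II) is an open condition on $(b,w)$. So the set in the last assertion is a countable union of compact sets.

We estimate the contribution of each type separately. For $k=0,1,\dots$ in turn, select a maximal family of bad balls of that type and of radius $s_k$ whose concentric thirds are disjoint from each other and from the thirds already selected. Call the selected balls $B_j=B(w_j,\tau_j)$. The third of any bad ball $B(w,s_k)$ of that type meets the third of some $B_j$ with $\tau_j\ge s_k$. Then $w\in B_j$, so
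\begin{equation}\label{eq:cover}
B(V(w),\eps s_k)\subset V(B_j)+\eps\tau_j\B\subset B(V(w_j),2\tau_j).
\end{equation}

For type (I), the middle set in \eqref{eq:cover} also lies in a slab of width $12\eps\tau_j$, so its measure is at most $C_r\eps\tau_j^r$. The thirds are disjoint subsets of $2\B$, so $\sum_j\tau_j^r\le6^r$. The total contribution is at most $C_r\eps$.

For type (II), note that $B(w,s_i)\subset B(w',s_{i-1})$ when $\norm{w'-w}\le s_i$. If the smaller ball is not $\eps$-flat, then the larger is not $\eps/2$-flat. Hence $F_{\eps/2}\ge J$ on every ball of type (II). By \eqref{eq:cover} and Lemma~\ref{lem:carleson}, the total contribution is at most
\[
6^r\big|\{w\in2\B\mid F_{\eps/2}(w)\ge J\}\big|\le C_r\eps^{-r-2}/J\le C_r\eps .
\]

Now let $a,\hat w,s$ be as in the statement, and choose $k\ge J$ with $s\le s_k<2s$. No ball $B(\hat w,s_i)$ with $i\le k$ is bad, since otherwise $a\in\cE(V)$. Therefore some $B(\hat w,s_i)$ with $k-J<i\le k$ is $\eps$-flat and not $\eps$-degenerate. Let $s':=s_i$, and let $A$ be the linear part of an approximating affine map. Comparing $V$ with this map at $w$ and at $\hat w$ gives \eqref{eq:flat}. Finally, by \eqref{eq:flat}, the map $w\mapsto w-A^{-1}(V(w)-a)$ sends $B(\hat w,s')$ into itself, so it has a fixed point.
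\end{proof}

\section{Uniform Metric Subregularity of the KKT Mapping}\label{sec:subreg}

We now combine the last two sections. Let $S$ be the mapping of Lemma~\ref{lem:shift}, and suppose first that $r\ge1$. Choose orthonormal coordinates $\R^N=\R^r\times\R^{N-r}$ in which $P$ is the projection onto the first factor, and regard $Pz$ as an element of $\R^r$. Write $\xi=(a,b)$. By \eqref{eq:strong}, $PS$ is single-valued, so we may define
\[
V_b(w):=w-2\rho\,PS(w,b),\qquad w\in\R^r .
\]
Expanding $\norm{V_b(w)-V_b(w')}^2$ and using \eqref{eq:strong} shows that $V_b$ is nonexpansive. With $w$ fixed, \eqref{eq:strong} gives
\begin{equation}\label{eq:holder}
\norm{V_b(w)-V_{b'}(w)}^2\le4\rho\norm{b-b'}\norm{z-z'}\quad\text{for }z\in S(w,b),\ z'\in S(w,b').
\end{equation}
Since $\norm{z-z'}\le10R$, the map $V_b(w)$ is jointly continuous. For $\norm z<5R$ we have $\mathcal N(z)=\{0\}$, and so
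\begin{equation}\label{eq:reduction}
(a,b)\in g(z)+G(z)\iff z\in S(w,b)\text{ and }V_b(w)=a\text{ for some }w .
\end{equation}
In this case $w=a+2\rho Pz$.

Inequality \eqref{eq:holder} gives only H\"older dependence on $b$. The next lemma improves it near a point where $S$ is calm.

\begin{lemma}[Interpolation]\label{lem:interp}
Suppose $V_b(\bar w)=a$ and $\Lambda_S(\bar w,b)\le t$. Write $S(\bar w,b)=\{\bar z\}$ and $\mu:=1+\rho t$. Let $\norm{(a',b')-(a,b)}\le\eta$.
\begin{enumerate}[label=(\alph*)]
\item If $\max\{\eta,\norm{w-\bar w}\}\le s$, then $\norm{(V_{b'}(w)-a')-(V_b(w)-a)}\le4\sqrt{\mu\eta s}$.
\item If $V_{b'}(w)=a'$, $z\in S(w,b')$ and $\norm{w-\bar w}\le\Theta\norm{V_b(w)-a}$ with $\Theta\ge1$, then $\norm{z-\bar z}\le17\Theta^2\mu t\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Points of $S(w,b)$ are within $ts$ of $\bar z$, and points of $S(w,b')$ are within $2ts$ of $\bar z$. By \eqref{eq:holder} and the Cauchy--Schwarz inequality, the left side is at most $\sqrt{12\rho t\eta s}+\sqrt{\eta s}\le\sqrt{13\mu\eta s}$.

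(b) Put $d:=\norm{w-\bar w}$. If $d\ge\eta$, then (a) with $s=d$ gives $d\le4\Theta\sqrt{\mu\eta d}$. So $d\le16\Theta^2\mu\eta$, and this also holds if $d<\eta$. Now use $\norm{z-\bar z}\le t(d+\eta)$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $h$ be closed, proper and convex, let $c$ be $\mathcal C^2$-smooth, and let Assumption~\ref{assum} hold. Let $\xi$ be Gaussian with mean zero and covariance $\sigma^2I$, where $\sigma>0$, and let $0<\delta<1$. Then, with probability at least $1-\delta$, the vector $\xi$ is $(\kappa,R)$-stable for the constant $\kappa$ in \eqref{eq:kappa}.
\end{theorem}

\begin{proof}
We may assume that $\dom G$ meets $4R\B$, so that $S$ is defined.

\emph{The case $r=0$.} By Theorem~\ref{thm:monotone} with radius $5R$, we have $\Lambda_S(\xi)\le\kappa$ with probability at least $1-\delta$. Then $S(\xi)=\{\bar z\}$, which gives (a) of Definition~\ref{def:stable}. A point $z$ as in (b) lies in $S(\xi')$ for some $\xi'$ with $\norm{\xi'-\xi}=\res(z)$. Hence $\norm{z-\bar z}\le\kappa\res(z)\le R$. So $\bar z\in3R\B$, and therefore $\bar z\in Z(\xi)$. For (c), apply Kakutani's theorem to $z\mapsto S(\xi-e(z))$ on $B(\bar z,\kappa\eta)\subset4R\B$.

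\emph{The case $r\ge1$.} Let $C_r\ge2^r$ be a constant for which Theorem~\ref{thm:lipschitz} holds. Define
\begin{equation}\label{eq:parameters}
\ell:=\sigma\big(1+\sqrt{3r/\delta}\big)+6\rho R,\qquad
\eps:=\frac{\delta}{3C_r}\Big(\frac\sigma\ell\Big)^r,\qquad
t:=\frac{15C_0N^3R}{\sigma\delta}\Big(\frac{4\ell}\sigma\Big)^r,
\end{equation}
and put
\[
J:=\lceil\eps^{-r-3}\rceil,\qquad\Theta:=2^J/\eps,\qquad\mu:=1+\rho t,\qquad\kappa_1:=40\Theta^2\mu t .
\]
With larger constants $C_r$, we have $\ell/\sigma\le C_r\Upsilon$, and hence
\begin{equation}\label{eq:sizes}
1/\eps\le C_r\Upsilon^{r+1},\qquad t\le C_r\Upsilon^{r+1}N^3R/\sigma,\qquad\mu\le C_r\Upsilon^{r+2}N^3 .
\end{equation}
So $\kappa_1\le\kappa$, and it suffices to prove $(\kappa_1,R)$-stability. Since $t\ge R/\sigma$,
\begin{equation}\label{eq:small}
\eta\le R/\kappa_1\quad\Longrightarrow\quad\eta\le\mu\eta\le\frac{\sigma}{40\Theta^2}.
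\end{equation}

\emph{Step 1: the good event.} The vectors $a$ and $b$ are independent Gaussians, and the density of $a$ is at most $\sigma^{-r}$. Consider the conditions
\begin{enumerate}[label=(E\arabic*)]
\item $\norm a\le\sigma\sqrt{3r/\delta}$;
\item $a\notin\cE(V_b)$;
\item the equation $V_b(w)=a$ has finitely many solutions $w\in2\ell\B$, and each satisfies $\Lambda_S(w,b)\le t$.
\end{enumerate}
Each of the first two fails with probability at most $\delta/3$, by Markov's inequality and by Theorem~\ref{thm:lipschitz}, respectively. The finiteness in (E3) holds almost surely by \eqref{eq:area}. Let $W_b:=\{w\in2\ell\B\mid\Lambda_S(w,b)>t\}$. Apply Theorem~\ref{thm:monotone} to $(w,b)$, with $w$ uniform on $[-2\ell,2\ell]^r$ and independent of $b$. Since $V_b$ does not increase measure,
\[
\Prob\big(a\in V_b(W_b)\big)\le\sigma^{-r}\,\mathbb E|W_b|\le\Big(\frac{4\ell}{\sigma}\Big)^r\frac{5C_0N^3R}{\sigma t}=\frac\delta3 .
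\]
So (E1)--(E3) hold with probability at least $1-\delta$. Assume them from now on.

\emph{Step 2: finiteness.} If $\bar z\in Z(\xi)\cap3R\B$, then $\bar w:=a+2\rho P\bar z$ lies in $\ell\B$ and solves $V_b(\bar w)=a$. By (E3), there are finitely many such $\bar w$, and $S(\bar w,b)=\{\bar z\}$. This proves (a).

\emph{Step 3: the error bound.} Let $z\in2R\B$ and $\eta:=\res(z)\le R/\kappa_1$. Choose $(a',b')\in g(z)+G(z)$ at distance $\eta$ from $(a,b)$, and put $w:=a'+2\rho Pz$. Then $z\in S(w,b')$ and $V_{b'}(w)=a'$. Also $w\in\ell\B$, by (E1) and \eqref{eq:small}. Put $\Delta:=\norm{V_b(w)-a}$. By \eqref{eq:holder} and \eqref{eq:small},
\[
\Theta\Delta\le\Theta\big(\eta+\sqrt{40\rho R\eta}\big)\le\sigma/40+\sqrt{\rho R\sigma}\le\ell .
\]
If $\Delta>0$, then Theorem~\ref{thm:lipschitz} with $s=\Delta/\eps$ gives $\bar w$ such that $V_b(\bar w)=a$ and $\norm{w-\bar w}\le\Theta\Delta$. If $\Delta=0$, take $\bar w=w$. In both cases $\bar w\in2\ell\B$, so (E3) allows us to apply Lemma~\ref{lem:interp}(b). The point $\bar z$ of $S(\bar w,b)$ satisfies $\norm{z-\bar z}\le\kappa_1\eta\le R$. Hence $\bar z\in3R\B$, and $\bar z\in Z(\xi)$ by \eqref{eq:reduction}. This proves (b).

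\emph{Step 4: persistence.} Let $\bar z,\eta,e$ be as in (c), with constant $\kappa_1$, and let $\bar w$ be as in Step 2. Put $s:=16\mu\eta/\eps^2$. By \eqref{eq:small}, $\eta\le s\le2^{-J}\ell$. Apply Theorem~\ref{thm:lipschitz} at $\bar w$ to obtain $s'$ and $A$. Write $\xi-e(z)=(a(z),b(z))$, and define on $B(\bar w,s')\times B(\bar z,\kappa_1\eta)$ the mapping
\[
\Phi(w,z):=\big\{w-A^{-1}\big(V_{b(z)}(w)-a(z)\big)\big\}\times S(w,b(z)).
\]
It has closed graph and nonempty convex values.

By Lemma~\ref{lem:interp}(a), the vectors $V_{b(z)}(w)-a(z)$ and $V_b(w)-a$ differ by at most $4\sqrt{\mu\eta s'}=\eps\sqrt{ss'}\le\eps s'$. With \eqref{eq:flat}, this shows that the first component of $\Phi$ is within $(3\eps s'+\eps s')/(4\eps)=s'$ of $\bar w$. By (E3), every point of the second component is within
\[
t(s'+\eta)\le17\Theta^2\mu t\eta\le\kappa_1\eta
\]
of $\bar z$. So $\Phi$ has a fixed point $(w,z)$ by Kakutani's theorem. It satisfies $V_{b(z)}(w)=a(z)$, $z\in S(w,b(z))$ and $\norm z\le4R$. By \eqref{eq:reduction}, $\xi-e(z)\in g(z)+G(z)$. This proves (c).
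\end{proof}

The exponential factor in \eqref{eq:kappa} comes from prescribing the region in which the error bound holds. Without that requirement, the constant is polynomial in $1/\delta$.

\begin{proposition}\label{prop:modulus}
In the setting of Theorem~\ref{thm:main}, let $r\ge1$. With probability at least $1-\delta$, the mapping $g+G$ is strongly metrically subregular for $\xi$ at every point of $Z(\xi)\cap3R\B$, with constant $C_r\Upsilon^{4r+5}N^6R/\sigma$.
\end{proposition}

\begin{proof}
Keep the parameters \eqref{eq:parameters}. Consider the set of $w\in\ell\B$ at which $V_b$ is not differentiable, or $\nabla V_b(w)$ has a singular value at most $\eps$. By \eqref{eq:area}, its image under $V_b$ has measure at most $\eps(2\ell)^r$. Replace (E2) by the condition that $a$ avoids this image. The event that this fails is analytic, hence measurable, and has probability at most $\delta/3$.

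Let $\bar z,\bar w$ be as in Step 2. Now $\norm{w-\bar w}\le(2/\eps)\norm{V_b(w)-a}$ for $w$ near $\bar w$. If $\norm{z-\bar z}$ and $\res(z)$ are small, then the point $w$ of Step 3 is near $\bar w$. So Lemma~\ref{lem:interp}(b) gives $\norm{z-\bar z}\le68\eps^{-2}\mu t\res(z)$. For larger residuals this inequality holds after shrinking the neighborhood of $\bar z$. Conclude by \eqref{eq:sizes}.
\end{proof}

\subsection{Application: generic subregularity and quasi-Newton methods}
A quasi-Newton method replaces $\nabla g(z^k)$ in \eqref{eq:newton} by a matrix $\mathbf B_k$. The Dennis--Mor\'e theorem for generalized equations \cite{DR}, which is applied to PLQ functions in \cite{BE}, now applies generically to every $h$.

\begin{corollary}\label{cor:generic}
Let $h$ be closed, proper and convex, and let $c$ be $\mathcal C^2$-smooth. For Lebesgue almost every $\xi$, the following hold.
\begin{enumerate}[label=(\alph*)]
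\item For each integer $R\ge1$, there is $\kappa$ such that $\xi$ is $(\kappa,R)$-stable.
\item The mapping $g+G$ is strongly metrically subregular for $\xi$ at every $\bar z\in Z(\xi)$.
\item If quasi-Newton iterates converge to $\bar z\in Z(\xi)$, and their steps $s^k:=z^{k+1}-z^k$ satisfy $(\mathbf B_k-\nabla g(\bar z))s^k=o(\|s^k\|)$, then they converge superlinearly.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), use Remark~\ref{rem:always} and let $\delta\to0$ in Theorem~\ref{thm:main}. For (b), take $R>\norm{\bar z}$. By finiteness, $\dist(z,Z(\xi))=\norm{z-\bar z}\le R$ for $z$ near $\bar z$. Then $\norm{z-\bar z}\le\kappa\res(z)$ follows from the error bound if $\res(z)\le R/\kappa$, and is trivial otherwise. In (c), we have $\res(z^{k+1})=o(\|s^k\|)$. By (b), $\|z^{k+1}-\bar z\|=o(\|z^{k+1}-\bar z\|+\|z^k-\bar z\|)$, which is the claim.
\end{proof}

\section{Quadratic Convergence of Newton's Method}\label{sec:newton}

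In this section $\nabla^2c$ is locally Lipschitz, and $\beta>0$ is a Lipschitz constant for $\nabla g$ on $5R\B$. This number depends only on $c$ and $R$. Put
\[
\eta_*:=\min\Big\{\frac1{4\beta\kappa^2},\ \frac R{4\kappa}\Big\}.
\]

\begin{theorem}\label{thm:newton}
Let $\nabla^2c$ be locally Lipschitz, and let $\xi$ be $(\kappa,R)$-stable, as it is with probability at least $1-\delta$ in the setting of Theorem~\ref{thm:main}. Let $z^0\in R\B$ satisfy $\res(z^0)\le\eta_*$. Then Newton's method with shortest steps is well defined and converges to some $z^*\in Z(\xi)$. Moreover,
\begin{enumerate}[label=(\alph*)]
\item $\res(z^{k+1})\le2\beta\kappa^2\res(z^k)^2$ and $\|z^k-z^*\|\le2R\cdot2^{-2^k}$ for all $k$;
\item $\|z^{k+1}-z^*\|\le2\beta\kappa\|z^k-z^*\|^2$ for all large $k$;
\item if Assumption~\ref{assum} holds with $r=0$, the same conclusions hold for every choice of Newton points.
\end{enumerate}
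\end{theorem}

\begin{proof}
Write $\eta_k:=\res(z^k)$. We show by induction that
\begin{equation}\label{eq:induction}
\|z^{k+1}-z^k\|\le2\kappa\eta_k,\qquad\eta_{k+1}\le\tfrac\beta2\|z^{k+1}-z^k\|^2\le2\beta\kappa^2\eta_k^2\le\eta_k/2 .
\end{equation}
Steps obeying these bounds have total length at most $4\kappa\eta_*\le R$, so they keep the iterates in $2R\B$.

Suppose \eqref{eq:induction} holds for all earlier indices, and that $\eta_k>0$. The error bound gives $\bar z\in Z(\xi)\cap3R\B$ within $\kappa\eta_k$ of $z^k$. The linearization error
\[
e(z):=g(z^k)+\nabla g(z^k)(z-z^k)-g(z)
\]
satisfies $\norm{e(z)}\le\frac\beta2\|z-z^k\|^2$ on $5R\B$. On $B(\bar z,\kappa\eta_k)$, this is at most $2\beta\kappa^2\eta_k^2\le\eta_k$. By persistence, that ball contains a Newton point. Hence a nearest Newton point exists and is within $2\kappa\eta_k$ of $z^k$. Since $\eta_{k+1}\le\|e(z^{k+1})\|$, we obtain \eqref{eq:induction}.

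So the iterates converge to some $z^*\in2R\B$, with $\|z^k-z^*\|\le4\kappa\eta_k$. The limit lies in $Z(\xi)$ because $g+G$ has closed graph. From $\eta_{k+1}\le\eta_k^2/(2\eta_*)$ we get $\eta_k\le2\eta_*2^{-2^k}$. This proves (a).

For large $k$, finiteness shows that $z^*$ is the KKT pair nearest to $z^{k+1}$. Then
\[
\|z^{k+1}-z^*\|\le\kappa\eta_{k+1}\le\beta\kappa\big(\|z^{k+1}-z^*\|^2+\|z^k-z^*\|^2\big),
\]
which gives (b).

For (c), it suffices to show that every Newton point is within $2\kappa\eta_k$ of $z^k$ when $\eta_k>0$. The set $Z(\xi)\cap3R\B=S(\xi)\cap3R\B$ is convex and finite, so it is $\{\bar z\}$. The right side of \eqref{eq:newton} is maximal monotone in $z$, so the Newton points form a convex set. If one were farther than $2\kappa\eta_k$ from $z^k$, there would be one, say $z$, at exactly that distance. Then $z\in2R\B$ and $\res(z)\le\eta_k/2$. The error bound at $z$ and at $z^k$ gives $\|z-z^k\|\le\frac32\kappa\eta_k$, a contradiction.
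\end{proof}

The classical local statement follows as well, with no condition on the initial residual.

\begin{corollary}\label{cor:local}
Let $h$ be closed, proper and convex, and let $\nabla^2c$ be locally Lipschitz. For almost every $\xi$, every $\bar z\in Z(\xi)$ has a neighborhood from which Newton's method with shortest steps is well defined and converges Q-quadratically to $\bar z$.
\end{corollary}

\begin{proof}
Take $\xi$ as in Corollary~\ref{cor:generic}, an integer $R>\norm{\bar z}$, and a corresponding $\kappa$. Let $d:=\|z^k-\bar z\|>0$ be small. On $B(\bar z,d)$, the linearization error is at most $2\beta d^2\le d/\kappa$. Persistence with $\eta=d/\kappa$ gives a Newton point in that ball. So $\|z^{k+1}-z^k\|\le2d$ and $\res(z^{k+1})\le2\beta d^2$. Strong metric subregularity now gives $\|z^{k+1}-\bar z\|\le2\beta\kappa d^2$.
\end{proof}

\subsection{Application: iteration complexity}
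The hypothesis on $z^0$ in Theorem~\ref{thm:newton} involves only its norm and residual, so a first-order method can supply it. Suppose $h$ is $L$-Lipschitz with $0<L\le R/2$, and $\nabla c$ is $\beta_1$-Lipschitz on $\R^n$ with $\beta_1>0$. The \emph{prox-linear method} solves \eqref{Pk} with $H_k$ replaced by $L\beta_1I$. Its standard guarantee is $O(\eps^{-2})$ steps for a stationarity measure $\eps$ \cite{DP}. For stable $\xi$, switching to Newton's method makes the dependence on $\eps$ doubly logarithmic.

\begin{corollary}
Under these hypotheses, let $\xi$ be $(\kappa,R)$-stable, and suppose $\{x\mid f_\xi(x)\le f_\xi(x^0)\}\subset\frac R2\B$. Run the prox-linear method from $x^0$ until a primal step has length at most $\eta_*/(2\beta_1R)$. Then run Newton's method with shortest steps from the resulting primal-dual pair. For $0<\eps\le R$, this yields a pair within $\eps$ of $Z(\xi)$ after at most
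\[
1+\frac{8\beta_1R^2\,(f_\xi(x^0)-\inf f_\xi)}{L\eta_*^2}+\Big\lceil\log_2\log_2\frac{2R}\eps\Big\rceil
\]
subproblems.
\end{corollary}

\begin{proof}
The prox-linear model majorizes $f_\xi$, agrees with it at $x^k$, and is $L\beta_1$-strongly convex. So a step $d$ decreases $f_\xi$ by at least $\frac12L\beta_1\norm d^2$. The first two terms therefore bound the length of the first phase. The new multiplier has norm at most $L$, so the new pair lies in $R\B$. By the optimality conditions of the subproblem and $\norm d\le R$, its residual is at most $2L\beta_1\norm d+\frac12\beta_1\norm d^2\le2\beta_1R\norm d$. Now apply Theorem~\ref{thm:newton}(a).
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We first show that Corollary~\ref{cor:local} cannot be obtained through strong metric regularity, which is the route taken for PLQ functions in \cite{BE}.

\begin{example}
Let $n=m=1$ and $c(x)=x$. Let $h^\star$ be a primitive of a continuous increasing function $\varphi:\R\to\R$ that is Lipschitz on no interval. Then $Z(v,u)=\{(\varphi(v)-u,v)\}$. So strong metric regularity fails at the KKT pair of every perturbed problem.
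\end{example}

The next two examples concern the dependence of \eqref{eq:kappa} on $\delta$ when $r=0$, and its dependence on $r$.

\begin{example}
Let $n=m=R=\sigma=1$, $c(x)=x$ and $h(p)=\frac\alpha2p^2$ with $0<\alpha\le1$. The KKT pair is $(v/\alpha-u,v)$. The event $|v|\le\alpha/2$, $|u|\le1/2$ has probability at least a constant times $\alpha$. On this event the pair is interior to $2\B$, and a change of $\eta$ in $v$ moves it by at least $\eta/\alpha$. So stability requires $\kappa\ge1/\alpha$, and the order $1/\delta$ is sharp for convex problems.
\end{example}

\begin{example}
Let $n=m=d+1$ and $x=(x_0,x_1,\dots,x_d)$. Put
\[
c(x):=\Big(x_1,\dots,x_d,\ x_0\sum_{i=1}^d2^{-i}x_i-\frac12\sum_{i=1}^dx_i^2\Big).
\]
Let $h(p,s):=s$ for $p\in[-1,1]^d$, and $h(p,s):=+\infty$ otherwise. Assumption~\ref{assum} holds with $r=n$ and $\rho=2$. Take $R=\sqrt n$ and $\sigma=1/(20\sqrt N)$, so that $\norm\xi\le1/10$ with probability at least $3/4$.

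For such $\xi$, choose signs $\omega_i\in\{\pm1\}$ so that $x_i:=\omega_i-u_i$ satisfy $|\sum_{i=1}^d2^{-i}x_i-v_0|\le2^{-d}$. Put $x_0:=0$, $y_i:=x_i+v_i$ for $1\le i\le d$, and $y_{d+1}:=1$. Then $\omega_iy_i\ge4/5$, the pair $z$ lies in $2R\B$, and $\res(z)\le2^{-d}$. A KKT pair within $1/2$ of $z$ has multipliers of the same signs, and hence the same $x_1,\dots,x_d$. This forces $\sum_{i=1}^d2^{-i}(\omega_i-u_i)=v_0$, which almost surely fails for all choices of signs. So, with probability at least $3/4$, $\xi$ is not $(2^{r-2},R)$-stable, although $N$ and $R/\sigma$ are linear in $r$.
\end{example}

Finally, the dependence on $1/\delta$ is superpolynomial in a fixed dimension. The reason is that a gradient mapping can come very close to many values that it never takes. The construction is in the appendix.

\begin{lemma}\label{lem:laminate}
For each integer $J\ge1$, there is $\gamma_J>0$ with the following property. For every integer $q\ge2$, there are a function $\phi\in\mathcal C^\infty(\R^2)$, supported in $[0,1]^2$ with $\norm{\nabla^2\phi}\le1$, and a Borel set $W\subset\B$ such that
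\[
|W|\ge\gamma_Jq^{-5},\qquad W\cap\nabla\phi(\R^2)=\emptyset,\qquad W\subset\nabla\phi([0,1]^2)+q^{-J}\B .
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $n=2$, $m=3$, $c(x)=(x,-\frac12\norm x^2)$, $R=4$ and $\sigma=1$. For every $\alpha>0$ and all sufficiently small $\delta$, there is a convex $h\in\mathcal C^\infty(\R^3)$, satisfying Assumption~\ref{assum} with $r=2$ and $\rho=1$, such that with probability greater than $\delta$,
\[
Z(\xi)=\emptyset\qquad\text{and}\qquad\res(z)\le\delta^\alpha\ \text{ for some }z\in R\B .
\]
In particular, neither $\kappa$ in Theorem~\ref{thm:main} nor the reciprocal of the threshold in Theorem~\ref{thm:newton} can be bounded, uniformly in $h$, by a power of $1/\delta$.
\end{theorem}

\begin{proof}
Fix $J>5\alpha$, take $\phi$ and $W$ from Lemma~\ref{lem:laminate}, and put $h(p,s):=\phi(p)+\frac12\norm p^2+s$. This function is convex. Every $y\in\dom h^\star$ has $y_3=1$, so $\nabla^2(yc)=-I$. Write $u=(u',u_3)$. The KKT conditions are
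\[
y=(\nabla\phi(p)+p,\,1),\qquad\nabla\phi(p)=v-u',\qquad\text{where }p:=x+u' .
\]
Suppose $\norm{u'}\le1$ and $v-u'\in W$. Then $Z(\xi)=\emptyset$. Choose $p\in[0,1]^2$ with $\norm{\nabla\phi(p)-(v-u')}\le q^{-J}$. The pair $z:=(p-u',\nabla\phi(p)+p,1)$ has residual at most $q^{-J}$, and it lies in $4\B$ because $\norm{\nabla\phi}\le1$.

The density of $(u',v-u')$ is bounded below on $\B\times\B$. So this event has probability at least $\gamma q^{-5}$, where $\gamma>0$ depends only on $J$. Let $q$ be the largest integer with $\gamma q^{-5}>\delta$. For small $\delta$, we have $q\ge2$ and $q^{-J}\le\delta^\alpha$.
\end{proof}

\begin{remark}
For fixed $r\ge2$, we leave open the exact growth of the best constant in $1/\delta$. For $r=2$ it lies between the superpolynomial growth of Theorem~\ref{thm:lower} and the bound \eqref{eq:kappa}.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AA} G.~Alberti and L.~Ambrosio. A geometrical approach to monotone functions in $\R^n$. \emph{Math. Z.}, 230:259--316, 1999.
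\bibitem{AB} D.~Amelunxen and P.~B\"urgisser. Probabilistic analysis of the Grassmann condition number. \emph{Found. Comput. Math.}, 15:3--51, 2015.
\bibitem{Bon} J.~F.~Bonnans. Local analysis of Newton-type methods for variational inequalities and nonlinear programming. \emph{Appl. Math. Optim.}, 29:161--186, 1994.
\bibitem{BE} J.~V.~Burke and A.~Engle. Strong metric (sub)regularity of KKT mappings for piecewise linear-quadratic convex-composite optimization. arXiv:1805.01073, 2018.
\bibitem{CDK} R.~Cibulka, A.~L.~Dontchev and A.~Y.~Kruger. Strong metric subregularity of mappings in variational analysis and optimization. \emph{J. Math. Anal. Appl.}, 457:1247--1282, 2018.
\bibitem{Dav} G.~David. Morceaux de graphes lipschitziens et int\'egrales singuli\`eres sur une surface. \emph{Rev. Mat. Iberoam.}, 4:73--114, 1988.
\bibitem{DR} A.~L.~Dontchev and R.~T.~Rockafellar. \emph{Implicit Functions and Solution Mappings}. Springer, second edition, 2014.
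\bibitem{Dor} J.~R.~Dorronsoro. A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.}, 95:21--31, 1985.
\bibitem{DIL} D.~Drusvyatskiy, A.~D.~Ioffe and A.~S.~Lewis. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.}, 26:513--534, 2016.
\bibitem{DL} D.~Drusvyatskiy and A.~S.~Lewis. Generic nondegeneracy in convex optimization. \emph{Proc. Amer. Math. Soc.}, 139:2519--2527, 2011.
\bibitem{DP} D.~Drusvyatskiy and C.~Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. \emph{Math. Program.}, 178:503--558, 2019.
\bibitem{EG} L.~C.~Evans and R.~F.~Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{Fis} A.~Fischer. Local behavior of an iterative framework for generalized equations with nonisolated solutions. \emph{Math. Program.}, 94:91--124, 2002.
\bibitem{HS} N.~T.~V.~Hang and E.~Sarabi. Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems. arXiv:2610.13741, 2026.
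\bibitem{Jon} P.~W.~Jones. Lipschitz and bi-Lipschitz functions. \emph{Rev. Mat. Iberoam.}, 4:115--121, 1988.
\bibitem{Mig} F.~Mignot. Contr\^ole dans les in\'equations variationnelles elliptiques. \emph{J. Funct. Anal.}, 22:130--185, 1976.
\bibitem{MMS} A.~Mohammadi, B.~S.~Mordukhovich and M.~E.~Sarabi. Stability of KKT systems and superlinear convergence of the SQP method under parabolic regularity. arXiv:1910.06894, 2019.
\bibitem{Rob} S.~M.~Robinson. Perturbed Kuhn--Tucker points and rates of convergence for a class of nonlinear-programming algorithms. \emph{Math. Program.}, 7:1--16, 1974.
\bibitem{RW} R.~T.~Rockafellar and R.~J.-B.~Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem{Sar} M.~E.~Sarabi. Primal superlinear convergence of SQP methods in piecewise linear-quadratic composite optimization. arXiv:2007.06187, 2020.
\bibitem{Sma} S.~Smale. Newton's method estimates from data at one point. In \emph{The Merging of Disciplines}, pages 185--196. Springer, 1986.
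\bibitem{ST} D.~A.~Spielman and S.-H.~Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51:385--463, 2004.
\bibitem{SR} J.~E.~Spingarn and R.~T.~Rockafellar. The generic nature of optimality conditions in nonlinear programming. \emph{Math. Oper. Res.}, 4:425--430, 1979.
\bibitem{Wom} R.~S.~Womersley. Local properties of algorithms for minimizing nonsmooth composite functions. \emph{Math. Program.}, 32:69--89, 1985.
\bibitem{Yom} Y.~Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.}, 264:495--515, 1983.
\end{thebibliography}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:carleson}]
Only the values of $V$ on $3\B$ matter. The radial map that fixes $3\B$ and sends any other $w$ to $\max\{6-\norm w,0\}\,w/\norm w$ is nonexpansive. After composing $V$ with it and subtracting $V(0)$, we may assume that $V$ vanishes outside $6\B$.

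Put $s_k:=2^{-k}$. Let $A_k$ be the convolution of $\nabla V$ with the centered Gaussian density of covariance $s_k^2I$, so that $\norm{A_k(w)}\le1$. For $e\in\B$, define
\[
D_k(w,e):=s_k^{-1}\big(V(w+s_ke)-V(w)\big)-A_k(w)e .
\]
The Fourier transform of $D_k(\cdot,e)$ is $s_k^{-1}M(s_k\omega)\widehat V(\omega)$, where
\[
M(\omega):=\exp(i\ip\omega e)-1-i\ip\omega e\exp(-\norm\omega^2/2),\qquad|M(\omega)|\le3\min\{\norm\omega^2,1\}.
\]
Summing two geometric series gives $\sum_ks_k^{-2}|M(s_k\omega)|^2\le24\norm\omega^2$. By Plancherel's theorem,
\begin{equation}\label{eq:plancherel}
\sum_{k\ge0}\int_{\R^r}\norm{D_k(w,e)}^2dw\le24\,r\,|6\B|\qquad\text{for every }e\in\B .
\end{equation}

If $B(w,s_k)$ is not $\eps$-flat, then $\norm{D_k(w,e_0)}>\eps$ for some $e_0\in\B$. Since $D_k(w,\cdot)$ is $2$-Lipschitz, its norm exceeds $\eps/2$ on the ball $(1-\eps/8)e_0+(\eps/8)\B\subset\B$. So the average of $\norm{D_k(w,e)}^2$ over $e\in\B$ is at least $(\eps/2)^2(\eps/8)^r$. Averaging \eqref{eq:plancherel} over $e$ completes the proof.
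\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:laminate}]
We use iterated one-dimensional oscillations, as in the construction of laminates in the calculus of variations.

\emph{The building block.} Fix a smooth function $\chi$ with compact support in $(0,1)^2$ and $\chi=1$ on $[\frac14,\frac34]^2$. Fix a smooth $2$-periodic function $\theta$ with $\theta'=1$ on $[0,1]$. For a coordinate vector $e$ and a positive multiple $k$ of $8$, put
\[
\psi_e(p):=k^{-1}\chi(p)\,\theta(k\ip ep).
\]
There is a constant $C\ge1$, independent of $k$, such that
\begin{enumerate}[label=(\roman*)]
\item $\norm{\nabla^2\psi_e}\le Ck$;
\item the component of $\nabla\psi_e$ orthogonal to $e$ has size at most $C/k$;
\item $\nabla\psi_e=e$ on $k^2/8$ nonoverlapping squares of side $1/k$ in $[0,1]^2$.
\end{enumerate}
Choose a multiple $D$ of $8$ with $D\ge4CJ$, and set
\[
k:=Dq,\qquad l_j:=q^{-1}k^{-j},\qquad a_j:=C^{-1}D^{-J}q^{-2-j}.
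\]
Let $T\subset\B$ be the axis-parallel rectangle centered at the origin with sides $a_0$ and $a_1$.

\emph{The induction.} We construct smooth functions $\phi_0,\dots,\phi_J$, supported in $[0,1]^2$ and with Hessians of norm at most one. At stage $j$, the rectangle $T$ is divided into a grid of tiles with long side $a_j$ and short side $a_{j+1}$. Each tile is assigned $q^2$ squares of side $l_j$ in $[0,1]^2$, on which $\nabla\phi_j$ equals the center of the tile. No two of the squares at stage $j$ overlap. At stage $0$, take $\phi_0=0$, the single tile $T$, and the $q^2$ squares of side $1/q$ that fill $[0,1]^2$.

Let $j<J$, and let $e$ be the coordinate direction of the long sides. Cut each tile across its long side into $q^2$ new tiles with sides $a_{j+2}$ and $a_{j+1}$. Match these new tiles with the $q^2$ squares of the old tile. The center of a new tile differs from the old center by $\lambda e$, for some $|\lambda|\le a_j$. On the matching square $p_0+[0,l_j]^2$, add to $\phi_j$ the function
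\[
p\mapsto\lambda\,l_j\,\psi_e\big((p-p_0)/l_j\big).
\]
Doing this on all the squares defines $\phi_{j+1}$. Since $\phi_j$ is affine on each square, (i) bounds the new Hessian there by $Cka_j/l_j=D^{j+1-J}\le1$. By (iii), the new gradient equals the center of the new tile on $k^2/8\ge q^2$ squares of side $l_{j+1}$. Assign $q^2$ of them to that tile. This completes the step.

\emph{The values of the gradient.} By (ii), every gradient value created in step $j$ lies within $Ca_j/k=Ca_{j+1}/D$ of a line that is parallel to $e$ and passes through the center of a stage-$j$ tile. These are the midlines of the rows of tiles, and the rows have width $a_{j+1}$. So the values created in step $j$ cover at most a fraction $2C/D\le1/(2J)$ of $T$.

Put $\phi:=\phi_J$ and $W:=T\setminus\nabla\phi(\R^2)$. Then
\[
|W|\ge\tfrac12a_0a_1=\tfrac12C^{-2}D^{-2J}q^{-5}.
\]
Every point of $T$ is within $a_J\le q^{-J}$ of the center of a stage-$J$ tile, and that center belongs to $\nabla\phi([0,1]^2)$.
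\end{proof}

\end{document}
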